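\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}

\title[Second order regularized risk of robust learning]{On the second order regularized risk of distributionally robust learning: sharp uniform error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $p\in[2,\infty]$, the worst-case risk over a $p$-Wasserstein ball of radius $\delta$ is known to agree with a gradient-penalized risk up to $O(\delta^2)$, uniformly over the parameters of a neural network. We prove that, for every ground norm, one explicit curvature penalty lowers the uniform error to $O(\delta^{\min\{p,2+\alpha\}}+\eps^\alpha\delta^2)$. Here $\alpha$ is the H\"older exponent of the Hessian of the loss, and $\eps$ is the scale above which the data distribution is full dimensional. In particular, the error is $O(\delta^3)$ when $p\ge3$, the Hessian is Lipschitz and the data have a regular density. No lower bound on the gradient and no sign condition on the Hessian are assumed. We also show that no regularizer made of finitely many penalties achieves a better order. Finally, for $p=\infty$ we characterize the data distributions for which the second order expansion is always valid: they are those that give no mass to $C^1$ hypersurfaces.
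\end{abstract}

\maketitle

\section{Introduction}

How accurately can a regularized risk reproduce a distributionally robust one? The robust problem is
\begin{equation}\label{eq:robust}
\inf_{\theta\in\Theta}J_\delta(\theta),\qquad
J_\delta(\theta):=\sup_{\tilde\mu:\,W_p(\mu_0,\tilde\mu)\le\delta}J(\tilde\mu,\theta),
\end{equation}
where $J(\mu,\theta)=\int j(x,\theta)\,d\mu(x)$ is the risk of the parameter $\theta$ and $\mu_0$ is the data distribution. A regularized problem has the form
\begin{equation}\label{eq:reg}
\inf_{\theta\in\Theta}\Big\{J(\mu_0,\theta)+\sum_{k=1}^n\lambda_k(\delta)\,\mathcal R_k(\theta)\Big\}.
\end{equation}
To exchange one problem for the other, one wants their objectives to be close uniformly in $\theta$.

C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos \cite[Theorem 1.9]{GT} proved that a single gradient penalty gives a uniform error $O(\delta^2)$. They went on to derive, formally, two second order problems: one for gradients much larger than $\delta$, and one for gradients much smaller than $\delta$. They regarded the intermediate regime as intractable. Explicit second order expansions have been proved elsewhere under assumptions that keep the gradient from degenerating \cite{BMS,S}. Such assumptions are hard to maintain over all of $\Theta$, especially since the first order penalty pushes the gradient toward zero.

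Our goal is to obtain an expansion that needs no such assumption, and to find its exact accuracy. We show that the first of the two formulas in \cite{GT}, extended to arbitrary norms, is valid in all three regimes once the data are spread out. For $p>2$ this improves the exponent $2$, and the new exponent is optimal among all problems of the form \eqref{eq:reg}. For $p=2$ we show that the exponent cannot be improved.

\subsection{Network models}

As in \cite{GT}, the motivating losses come from deep ResNets:
\[
j(x,\theta)=\ell(X_{x,T},\theta_T)+\int_0^T\Phi(X_{x,t},\theta_t)\,dt,
\qquad \dot X_{x,t}=f(X_{x,t},\theta_t),\quad X_{x,0}=x\in\R^d .
\]
We only use the smoothness of $j$ in $x$. Taking $f=\Phi=0$ and constant controls shows that any family of losses fits this model, so our lower bounds are realized within it.

\subsubsection{Further notation}
We fix an arbitrary norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. For a matrix we put $\|A\|=\max_{\|v\|\le1}\|Av\|_*$. Balls $B(x,r)$ are closed and refer to $\|\cdot\|$, and $kB$ has the same center as $B$ and $k$ times its radius. Throughout, $\mu_0$ is a probability measure with compact support $\Sigma$, and $X\sim\mu_0$.

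\subsection{Adversarial learning}

Let $p\in[2,\infty]$ and $1/p+1/q=1$. In terms of couplings, $J_\delta(\theta)$ is the supremum of $\E\,j(X+V,\theta)$ over all pairs $(X,V)$ with $\|V\|_{L^p}\le\delta$.

Fix a Borel map $\nn:\R^d\to\R^d$ with $\nn(0)=0$ such that, for $\zeta\ne0$ and $t>0$, we have $\|\nn(\zeta)\|=1$, $\zeta\cdot\nn(\zeta)=\|\zeta\|_*$ and $\nn(t\zeta)=\nn(\zeta)$. Define
\[
\Gamma(\theta):=\big(\E\|\nabla_xj(X,\theta)\|_*^q\big)^{1/q},\qquad
U_\theta(x):=\Big(\frac{\|\nabla_xj(x,\theta)\|_*}{\Gamma(\theta)}\Big)^{q-1}\nn(\nabla_xj(x,\theta)).
\]
For $p=\infty$ this means $U_\theta=\nn(\nabla_xj)$. For $p<\infty$ and $\Gamma(\theta)=0$ we set $U_\theta=0$. In all cases $\|U_\theta(X)\|_{L^p}\le1$ and $\E[\nabla_xj\cdot U_\theta]=\Gamma(\theta)$. We call $x\mapsto x+\delta U_\theta(x)$ the \emph{one-step attack}. For $p=\infty$, the $\ell^\infty$ norm and $\nn=\mathrm{sign}$, it is the fast gradient sign method of \cite{GSS}.

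\subsection{Regularized risk minimization}

The second order regularized risk is
\begin{equation}\label{eq:J2}
J^{(2)}_\delta(\theta):=J(\mu_0,\theta)+\delta\,\Gamma(\theta)
+\frac{\delta^2}{2}\,\E\big[U_\theta(X)\cdot D_x^2j(X,\theta)\,U_\theta(X)\big].
\end{equation}
Its last term requires one Hessian--vector product per data point. We make one assumption on the loss and one on the data.

\begin{assumption}\label{A:loss}
There are $\alpha\in(0,1]$ and $L>0$ such that each $j(\cdot,\theta)$ is $C^2$ and, for all $x,y\in\R^d$ and $\theta\in\Theta$,
\[
\|D_x^2j(x,\theta)\|\le L,\qquad \|D_x^2j(x,\theta)-D_x^2j(y,\theta)\|\le L\|x-y\|^\alpha .
\]
\end{assumption}

By the variational equations and Gr\"onwall's inequality, this holds for a ResNet if the first and second spatial derivatives of $f,\Phi,\ell$ are bounded and the second derivatives are $\alpha$-H\"older, uniformly in the parameters.

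\begin{assumption}\label{A:data}
There are $K\ge1$ and $\eps\in[0,1]$ such that, for all $x\in\Sigma$ and all positive radii with $\eps\le r\le R\le1$,
\begin{equation}\label{eq:data}
\mu_0(B(x,r))\le K\,(r/R)^d\,\mu_0(B(x,R)).
\end{equation}
\end{assumption}

Every $\mu_0$ satisfies this with $K=\eps=1$. The number $\eps$ is a resolution, above which the data are full dimensional. Our main result is the following.

\begin{theorem}[Regularization of distributionally robust learning: second order case]\label{thm:main}
Let $p\in[2,\infty]$, let Assumptions \ref{A:loss} and \ref{A:data} hold, and put $\gamma:=\min\{p,2+\alpha\}$. There is $C=C(d,p,\alpha,K)$ such that, for all $\delta>0$,
\begin{equation}\label{eq:main}
\sup_{\theta\in\Theta}\big|J_\delta(\theta)-J^{(2)}_\delta(\theta)\big|\le CL\,\big(\delta^\gamma+\eps^\alpha\delta^2\big).
\end{equation}
The same bound holds with $J^{(2)}_\delta(\theta)$ replaced by the risk $\E\,j(X+\delta U_\theta(X),\theta)$ of the one-step attack.
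\end{theorem}

\begin{remark}
The optimal values of $J_\delta$ and $J^{(2)}_\delta$, when finite, therefore differ by at most the right-hand side of \eqref{eq:main}. A minimizer of either objective is optimal for the other up to twice that amount. The last term of \eqref{eq:J2} is at most $L\delta^2/2$ in absolute value, so the choice $\eps=1$ gives back the $O(\delta^2)$ estimate of \cite{GT} for every $\mu_0$.
\end{remark}

Call a probability measure \emph{regular} if it has a density that lies between two positive constants on a convex body and vanishes elsewhere.

\begin{corollary}\label{cor:examples}
Let Assumption \ref{A:loss} hold, and let $\mathcal E(\delta)$ be the left-hand side of \eqref{eq:main}.
\begin{enumerate}[i.]
\item If $\mu_0$ is regular, then $\mathcal E(\delta)\le CL\delta^\gamma$, with $C=C(d,p,\alpha,\|\cdot\|,\mu_0)$.
\item Let $\mu_0$ be the convolution of any compactly supported probability measure with the uniform distribution on $B(0,\sigma)$, where $0<\sigma\le1$. Then $\mathcal E(\delta)\le CL\sigma^2(\delta/\sigma)^\gamma$, with $C=C(d,p,\alpha)$.
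\item Let $\mu_0$ be the empirical measure of $N\ge2$ independent samples from a regular measure $\nu$. With probability at least $1-1/N$, for all $\delta>0$,
\[
\mathcal E(\delta)\le CL\big(\delta^\gamma+(N^{-1}\log N)^{\alpha/d}\,\delta^2\big),\qquad C=C(d,p,\alpha,\|\cdot\|,\nu).
\]
\end{enumerate}
\end{corollary}

Part ii applies to every data set after augmentation with uniform noise, and its constant does not depend on the data set.

The constant in Theorem \ref{thm:main} grows quickly with $d$, and part iii suffers from the curse of dimensionality. For $p=\infty$ and networks with finitely many parameters, both drawbacks can be avoided.

\begin{proposition}\label{prop:param}
Let $p=\infty$ and $0<\delta\le1$, and let Assumption \ref{A:loss} hold with $\alpha=1$. Let $\nu$ have a compactly supported density $\rho$ with $\|\rho(\cdot+w)-\rho\|_{L^1}\le\Lambda\|w\|$ for all $w$. Let $\Theta'\subset\Theta$ be a finite set such that each $\theta\in\Theta$ admits $\theta'\in\Theta'$ with $\|\nabla_xj(x,\theta)-\nabla_xj(x,\theta')\|_*\le L\delta^2$ for all $x$ within distance $d\delta$ of the support of $\nu$. If $\mu_0$ is the empirical measure of $N$ independent samples from $\nu$ and $\eta\in(0,1)$, then with probability at least $1-\eta$,
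\[
\mathcal E(\delta)\le13\,d^3L\Big((1+\Lambda)\,\delta^3+\frac{\log(|\Theta'|/\eta)}{N}\,\delta^2\Big).
\]
\end{proposition}

If $\Theta$ is a bounded subset of $\R^D$ and $\nabla_xj$ is Lipschitz in $\theta$, one can take $\log|\Theta'|=O(D\log(2/\delta))$.

The next result drops all quantitative hypotheses on $\mu_0$. It covers every absolutely continuous $\mu_0$. For $d=1$, hypersurfaces are understood to be points.

\begin{theorem}\label{thm:qual}
Let $p\in(2,\infty]$. Suppose that the functions $j(\cdot,\theta)$ are $C^2$, that their gradients are uniformly bounded on $\Sigma$, and that their Hessians are uniformly bounded on $\R^d$ and equicontinuous on bounded sets. If $\mu_0$ gives no mass to any $C^1$ hypersurface, then
\[
\sup_{\theta\in\Theta}|J_\delta(\theta)-J^{(2)}_\delta(\theta)|=o(\delta^2)\qquad\text{as }\delta\to0.
\]
Conversely, if $p=\infty$ and $\mu_0$ charges a $C^1$ hypersurface, the conclusion fails for some single compactly supported $C^2$ loss.
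\end{theorem}

\subsubsection{Limits of regularization}

Neither other penalties nor more penalties can improve the order in \eqref{eq:main}. Say that $\mu_0$ is \emph{$\eps$-separated} if at least half of its mass is carried by points $x$ with $\operatorname{dist}(x,\Sigma\setminus\{x\})\ge\eps$.

\begin{theorem}\label{thm:lower}
Let $p\in[2,\infty]$, $\alpha\in(0,1]$ and $\gamma=\min\{p,2+\alpha\}$, and let $\mu_0$ be any compactly supported probability measure. There is a family of losses satisfying Assumption \ref{A:loss} with $L=L(d)$ and having the following property. For every $n$, all functions $\lambda_k:(0,1]\to\R$ and $\mathcal R_k:\Theta\to\R$, and all $\delta\in(0,1]$,
\begin{equation}\label{eq:lower}
\sup_{0<t\le\delta}\ \sup_{\theta\in\Theta}\Big|J_t(\theta)-J(\mu_0,\theta)-\sum_{k=1}^n\lambda_k(t)\mathcal R_k(\theta)\Big|\ge c\,\delta^\gamma ,
\end{equation}
where $c=c(n,p,\alpha,\operatorname{diam}\Sigma)>0$. If $\mu_0$ is $\eps$-separated for some $\eps\in(0,1]$, the family can be chosen so that the right-hand side is $c(\delta^\gamma+\eps^\alpha\delta^2)$.
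\end{theorem}

\begin{remark}
The supremum over $t$ is needed, since at a single radius $J_\delta-J(\mu_0,\cdot)$ is itself a penalty.

Theorem \ref{thm:lower} shows that \eqref{eq:main} has the optimal order for every $\mu_0$ with $\eps=0$. It is also optimal for a uniform grid of $N$ points in a cube, which satisfies Assumption \ref{A:data} and is $\eps$-separated with $\eps\asymp N^{-1/d}$. For a sample from a regular measure, the expected fraction of points with a neighbor within $aN^{-1/d}$ is $O(a^d)$. By Markov's inequality, Corollary \ref{cor:examples}.iii is thus optimal up to the logarithm, with probability as close to one as desired.
\end{remark}

\subsection{Other expansions in the literature}

First order expansions under weaker hypotheses than those of \cite{GT} appear in Bartl, Drapeau, Ob\l\'oj and Wiesel \cite{BDOW} and in Gao, Chen and Kleywegt \cite{GCK}. The latter paper has a uniform remainder of order $\delta^{\min\{p,2\}}$. One-sided bounds involving higher derivatives are given in \cite[Remark 10]{BDOW} and by Shafiee, Aolaritei, D\"orfler and Kuhn \cite{SADK}.

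The coefficient of $\delta^2$ in \eqref{eq:J2} is not new. For the Euclidean norm it is derived formally in \cite{GT}. Blanchet, Murthy and Si \cite[Proposition A1]{BMS} identify the second order term for $p=2$ and $\ell^r$ norms, in a setting where the gradient at the optimal parameter does not vanish almost surely. Xie and Huo \cite{XH} use a second order expansion of the adversarial loss of linear predictors.

The closest work is that of Sauldubois \cite{S}, who constructs expansions of every order for a fixed, possibly nonlinear, functional of the measure and for finite $p$. Proposition 3.4 of that paper gives the second order formula with remainder $o(\delta^2)$. It assumes a concavity condition and a gradient bounded away from zero almost surely. For the risks considered here we remove both assumptions, allow every norm and $p=\infty$, and obtain a remainder that is uniform in $\theta$ and of optimal order. Theorem \ref{thm:lower} does not conflict with these results, because it concerns uniformity over a family of losses.

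Our proofs use several known ideas. The multiplier in section \ref{sec:gap} is the one from Wasserstein duality \cite{BM}. Coverings whose radii are set by the derivatives of a function are used by Fefferman and Phong \cite{FP}, and Lemma \ref{lem:LK} is a weighted inequality of Landau--Kolmogorov type. The principle that a Lipschitz convex function has few kinks, which underlies Lemmas \ref{lem:local} and \ref{lem:face}, is developed in \cite{AAC} and made quantitative in \cite{CDM}. Adding uniform noise before a one-step attack was advocated on empirical grounds in \cite{WRK}.

\subsection{Outline}

In section \ref{sec:second} we prove Theorem \ref{thm:main}. In section \ref{sec:data} we treat particular data distributions and prove Corollary \ref{cor:examples}, Proposition \ref{prop:param} and Theorem \ref{thm:qual}. Section \ref{sec:lower} contains the proof of Theorem \ref{thm:lower}, and section \ref{sec:concl} concludes.

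\section{Second order regularization}\label{sec:second}

At a single point, the one-step attack may lose an amount of order $\delta^2$. The proof has two parts. First, we bound this loss by a second difference of a Lipschitz function, whose integral is small by cancellation. Second, for finite $p$ we must control how the adversary distributes its budget. For this we show that, where the data are spread out, the Hessian cannot be large unless the gradient is large nearby.

All our statements are invariant under linear changes of coordinates. By Auerbach's lemma, we may assume for the rest of the paper that the coordinate vectors satisfy $\|e_k\|=1$ and that $\max_k|w_k|\le\|w\|$ for all $w$. Then $B(0,s)$ lies in the convex hull of the points $\pm ds\,e_k$, and $\|\cdot\|$ is equivalent to the Euclidean norm with constants depending only on $d$.

In this section we fix $\theta$ and drop it from the notation. We normalize $L=1$. We also assume $\eps>0$, since the case $\eps=0$ follows by letting $\eps\downarrow0$. Constants $C$, and those implicit in $\asymp$, depend only on $d,p,\alpha,K$. We write
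\[
g=\nabla j,\qquad H=D^2j,\qquad h=\|H\|^{1/\alpha}\in[0,1],\qquad V_0=\delta U,\qquad \omega(r)=r^2\min\{1,r\}^\alpha\le r^\gamma .
\]

\subsection{Reduction to a pointwise gap}\label{sec:gap}

Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|j(x+v)-j(x)-g(x)\cdot v-\tfrac12v\cdot H(x)v\big|\le\omega(\|v\|).
\end{equation}
Since $\gamma\le p$, it follows that
\begin{equation}\label{eq:onestep}
\big|\E\,j(X+V_0(X))-J^{(2)}_\delta\big|\le\delta^\gamma .
\end{equation}
The one-step attack is feasible. It therefore remains to bound $J_\delta-\E\,j(X+V_0(X))$ from above.

If $p<\infty$, let $\varphi(v)=\Gamma\delta^{1-p}\|v\|^p/p$ and call every $v\in\R^d$ admissible. If $p=\infty$, let $\varphi=0$ and call $v$ admissible when $\|v\|\le\delta$. In both cases, for $x\in\Sigma$,
\begin{equation}\label{eq:max}
V_0(x)\ \text{maximizes}\ g(x)\cdot v-\varphi(v)\ \text{over admissible }v.
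\end{equation}
For $p=\infty$ this is the definition of $\nn$. For $p<\infty$ and $\Gamma>0$ it follows from $\|V_0\|=\delta(\|g\|_*/\Gamma)^{1/(p-1)}$. If $\Gamma=0$, then $\varphi=0$ and $g=0$ on $\Sigma$.

Define the gap
\[
\Psi(x,v):=j(x+v)-\varphi(v)-j(x+V_0(x))+\varphi(V_0(x)).
\]
Whenever $\|V\|_{L^p}\le\delta$ we have $\E\varphi(V)\le\E\varphi(V_0(X))$, and hence
\begin{equation}\label{eq:reduce}
\E\,j(X+V)-\E\,j(X+V_0(X))\le\E\,\Psi(X,V).
\end{equation}
Let $x\in\Sigma$, let $v$ be admissible, and put $r=\max\{\|v\|,\|V_0(x)\|\}$. By \eqref{eq:taylor} and \eqref{eq:max},
\begin{align}
\Psi(x,v)&\le[g\cdot v-\varphi(v)]-[g\cdot V_0-\varphi(V_0)]+h^\alpha r^2+2\omega(r)\label{eq:crude1}\\
&\le h^\alpha r^2+2\omega(r),\label{eq:crude2}
\end{align}
where $g,h,V_0$ are evaluated at $x$.

\subsection{A covering adapted to the curvature}

For $z$ with $h(z)>0$ let $R_z=2^{-1/\alpha}h(z)/4\le1$. By Assumption \ref{A:loss},
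\begin{equation}\label{eq:slow}
\|H(y)-H(z)\|\le\tfrac12\|H(z)\|\quad\text{and}\quad h(y)\asymp R_z\qquad\text{for }y\in B(z,4R_z).
\end{equation}
Apply Vitali's covering lemma to the balls $B(z,R_z/5)$. We obtain countably many balls $B_i=B(z_i,R_i)$, with $R_i=R_{z_i}$, that cover $\{h>0\}$ and for which the balls $\frac15B_i$ are disjoint. If $x\in2B_i$, then $R_i\asymp h(x)$. Comparing volumes therefore gives
\begin{equation}\label{eq:overlap}
\sum_i\mathbf 1_{2B_i}\le C .
\end{equation}

Assumption \ref{A:data} enters only through the next lemma.

\begin{lemma}\label{lem:avg}
Let $B$ be a ball of radius $R\le1$, and let $\eps\le t\le R/2$. Let $G,G^*\ge0$ be Borel functions with $G(x)\le G^*(y)$ whenever $x\in B\cap\Sigma$ and $\|y-x\|\le t$. Then
\[
\int_BG\,d\mu_0\le C\,\mu_0(2B)\,R^{-d}\int_{2B}G^*(y)\,dy .
\]
\end{lemma}

\begin{proof}
Average over $y\in B(x,t)$ and use Fubini's theorem to get
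\[
\int_BG\,d\mu_0\le Ct^{-d}\int_{2B}G^*(y)\,\mu_0(B\cap B(y,t))\,dy.
\]
If $B\cap B(y,t)$ contains a point $x\in\Sigma$, its measure is at most
\[
\mu_0(B(x,2t))\le K(2t/R)^d\mu_0(B(x,R))\le K(2t/R)^d\mu_0(2B).
\]
Otherwise its measure is zero.
\end{proof}

\begin{lemma}\label{lem:LK}
Let $F:[0,\infty)\to[0,\infty)$ be nondecreasing with $F(2s)\le DF(s)$ for all $s$. There are $c_D,C_D>0$, depending only on $d,\alpha,K,D$, such that
\[
\int F(h)\,d\mu_0\le C_DF(\eps)+2\int_{\{\|g\|_*\ge c_Dh^{1+\alpha}\}}F(h)\,d\mu_0 .
\]
\end{lemma}

\begin{proof}
We first show that for a ball $B=B(z,R)$ of the covering and $\eps\le t\le R/2$,
\begin{equation}\label{eq:slab}
\mu_0\big(B\cap\{\|g\|_*\le R^\alpha t\}\big)\le C\,\frac tR\,\mu_0(2B).
\end{equation}
Choose unit vectors $e,e'$ with $e'\cdot H(z)e=\|H(z)\|$, and put $\psi=g\cdot e$. By \eqref{eq:slow}, on $4B$ the function $\psi$ is $CR^\alpha$-Lipschitz and satisfies $\partial_{e'}\psi\ge\|H(z)\|/2\ge R^\alpha$. Every $y$ within distance $t$ of the set in \eqref{eq:slab} therefore belongs to $\{y\in2B:|\psi(y)|\le CR^\alpha t\}$. This set meets each line parallel to $e'$ in length at most $Ct$, so its volume is at most $CtR^{d-1}$. Lemma \ref{lem:avg}, applied to the two indicator functions, gives \eqref{eq:slab}.

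Let $\eta\in(0,1/2]$, and let $C_0$ be such that $h\le C_0R_i$ on each $B_i$. Put $c_D=\eta C_0^{-1-\alpha}$ and $Z=\{\|g\|_*<c_Dh^{1+\alpha}\}$. The balls $B_i$ cover $Z$, and $\|g\|_*\le\eta R_i^{1+\alpha}$ on $B_i\cap Z$.

Suppose that $\eta R_i\ge\eps$, and use \eqref{eq:slab} with $t=\eta R_i$. By \eqref{eq:slow} and the doubling of $F$, the values of $F(h)$ on $2B_i$ are comparable. Hence
\[
\int_{B_i\cap Z}F(h)\,d\mu_0\le C'\eta\int_{2B_i}F(h)\,d\mu_0 ,
\]
where $C'$ depends on $D$ but not on $\eta$. By \eqref{eq:overlap}, we can fix $\eta$ so small that the sum over these $i$ is at most $\frac12\int F(h)\,d\mu_0$. On all other balls $h\le C_0\eps/\eta$. Thus
\[
\int F(h)\,d\mu_0\le\int_{Z^c}F(h)\,d\mu_0+F(C_0\eps/\eta)+\frac12\int F(h)\,d\mu_0 .
\]
The integrals are finite because $h\le1$. Absorbing the last term and using the doubling of $F$ again proves the lemma.
\end{proof}

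\subsection{The gap on one ball}

Write $\Delta_wu(y)=u(y+w)+u(y-w)-2u(y)$. If $u$ is convex on $\R^d$ and $\xi\in\partial u(y)$, then
\begin{equation}\label{eq:convex}
0\le u(y+w)-u(y)-\xi\cdot w\le\sum_{k=1}^d\Delta_{ds\,e_k}u(y)\qquad\text{for }\|w\|\le s.
\end{equation}
Indeed, the middle expression is nonnegative and convex in $w$. On $B(0,s)$ it is therefore at most the sum of its values at the points $\pm ds\,e_k$.

Let $S>0$, with $S=\delta$ if $p=\infty$. Define $G_S(x)=\max_{\|v\|\le S}\Psi(x,v)$ if $\|V_0(x)\|\le S$, and $G_S(x)=0$ otherwise. This function is Borel and nonnegative.

\begin{lemma}\label{lem:local}
For every ball $B$ of the covering,
\[
\int_BG_S\,d\mu_0\le C\big(\omega(S)+\eps^\alpha S^2\big)\,\mu_0(2B).
\]
\end{lemma}

\begin{proof}
Let $R$ be the radius of $B$ and put $t=S+\eps$. It suffices to prove the bound $CS^2\min\{1,t\}^\alpha\mu_0(2B)$. If $t>R/(2d)$, then $h\le C\min\{1,t\}$ on $B$, and \eqref{eq:crude2} gives the claim. We may thus assume $\tau:=2dt\le R$.

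The function $\varphi_S^*(\zeta)=\max_{\|v\|\le S}\{\zeta\cdot v-\varphi(v)\}$ is convex and $S$-Lipschitz for $\|\cdot\|_*$. Set
\[
u(y')=\varphi_S^*(g(y')),\qquad u_y(y')=\varphi_S^*\big(g(y)+H(y)(y'-y)\big).
\]
Each $u_y$ is convex, and
\begin{equation}\label{eq:lin}
|u(y')-u_y(y')|\le S\,\|y'-y\|^{1+\alpha}.
\end{equation}

\emph{Step 1: the gap is bounded by a second difference.}
Let $x\in B\cap\Sigma$ satisfy $\|V_0(x)\|\le S$, and let $\|v\|\le S$. In this step $g,H,V_0$ are evaluated at $x$. By \eqref{eq:max} we have $u_x(x)=g\cdot V_0-\varphi(V_0)$. Hence the convex function
\[
b(w):=u_x(x+w)-u_x(x)-V_0\cdot Hw
\]
is nonnegative, and $b(0)=0$. Take $w=(v+V_0)/2$. The symmetry of $H$ gives $\frac12v\cdot Hv-\frac12V_0\cdot HV_0=Hw\cdot(v-V_0)$. By \eqref{eq:taylor},
\begin{equation}\label{eq:breg}
\begin{split}
\Psi(x,v)&\le\big[(g+Hw)\cdot v-\varphi(v)\big]-\big[(g+Hw)\cdot V_0-\varphi(V_0)\big]+2S^{2+\alpha}\\
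&\le b(w)+2S^{2+\alpha}.
\end{split}
\end{equation}
Let $w'=(t/S)w$, so that $\|w'\|\le t$. Convexity and nonnegativity of $b$ give
\[
b(w)\le\frac St\big(b(w')+b(-w')\big)=\frac St\,\Delta_{w'}u_x(x).
\]

\emph{Step 2: moving the base point.}
Put $\beta(y)=\sum_k\Delta_{\tau e_k}u_y(y)$, which is continuous and nonnegative. Let $\|y-x\|\le t$. Comparing both $u_x$ and $u_y$ with $u$ through \eqref{eq:lin}, we find
\[
\Delta_{w'}u_x(x)\le\Delta_{w'}u_y(x)+CSt^{1+\alpha}.
\]
The points $x$ and $x\pm w'$ lie in $B(y,2t)$, and second differences vanish on affine functions. So \eqref{eq:convex}, applied to $u_y$ with $s=2t$, gives $\Delta_{w'}u_y(x)\le2\beta(y)$. Together with Step 1, this shows that for all $x\in B\cap\Sigma$ and $\|y-x\|\le t$,
\[
G_S(x)\le G^*(y):=\frac{2S}t\,\beta(y)+CS^2t^\alpha .
\]

\emph{Step 3: cancellation.}
By \eqref{eq:lin}, $\beta\le\sum_k\Delta_{\tau e_k}u+CSt^{1+\alpha}$. By \eqref{eq:slow}, $u$ is $CSR^\alpha$-Lipschitz on $4B$. Restrict $u$ to a line $s\mapsto y_0+se_k$ that meets $2B$ for $s\in[s_0,s_1]$. Then
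\[
\int_{s_0}^{s_1}\Delta_{\tau e_k}u\,ds
=\Big(\int_{s_1}^{s_1+\tau}-\int_{s_0}^{s_0+\tau}\Big)\big(u(s)-u(s-\tau)\big)\,ds\le CSR^\alpha t^2 .
\]
Integrating over these lines and using $t\le R$ and $\alpha\le1$, we obtain
\[
R^{-d}\int_{2B}\beta\,dy\le CSR^{\alpha-1}t^2+CSt^{1+\alpha}\le CSt^{1+\alpha}.
\]
Hence $R^{-d}\int_{2B}G^*\,dy\le CS^2t^\alpha$. Since $\eps\le t\le R/2$, Lemma \ref{lem:avg} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $(X,V)$ with $\|V\|_{L^p}\le\delta$. By \eqref{eq:onestep} and \eqref{eq:reduce}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\,\Psi(X,V)\le C(\delta^\gamma+\eps^\alpha\delta^2).
\end{equation}
For $p=2$, inequality \eqref{eq:crude2} gives the bound $6\delta^2$. For $p=\infty$, sum Lemma \ref{lem:local} with $S=\delta$ over the covering, using \eqref{eq:overlap}, and apply \eqref{eq:crude2} on $\{h=0\}$.

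Now let $2<p<\infty$. Define
\[
m=\|g\|_*+h^{1+\alpha},\qquad
S'=\delta\Big(\frac{pm}{\Gamma}\Big)^{\frac1{p-1}},\qquad
S''=\delta\Big(\frac h\eps\Big)^{\frac\alpha{p-2}},\qquad
S=\min\{S',S''\},
\]
with $S'=\infty$ if $\Gamma=0$. On $2B_i$ we have $h\asymp R_i$, and the oscillation of $g$ is at most $CR_i^{1+\alpha}$. The values of $m$ on $2B_i$ are therefore comparable, and so
\begin{equation}\label{eq:Si}
S_i:=\sup_{2B_i}S\le C\inf_{2B_i}S .
\end{equation}

\emph{Step 1: a pointwise bound.}
Let $x\in\Sigma$, $v\in\R^d$ and $r=\max\{\|v\|,\|V_0(x)\|\}$. We claim that
\begin{equation}\label{eq:pointwise}
\Psi(x,v)\le\eps^\alpha\delta^{2-p}r^p+3\omega(r)+\sum_i\mathbf 1_{B_i}(x)\,G_{S_i}(x).
\end{equation}

If $r>S''(x)$, then $h^\alpha\le\eps^\alpha(r/\delta)^{p-2}$, and \eqref{eq:crude2} gives the claim.

If $r>S'(x)$, then $r=\|v\|$, because $S'\ge\|V_0\|$. Moreover $\varphi(v)\ge mr$. The second bracket in \eqref{eq:crude1} is nonnegative by \eqref{eq:max}, so
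\[
\Psi(x,v)\le-h^{1+\alpha}r+h^\alpha r^2+2\omega(r)\le3\omega(r).
\]
For the last inequality, note that $h^\alpha r^2\le h^{1+\alpha}r$ if $r\le h$, while $h\le\min\{1,r\}$ otherwise.

Finally, suppose that $r\le S(x)$. If $h(x)=0$, then $r=0$ and $\Psi(x,v)=0$. Otherwise $x$ lies in some $B_i$ and $r\le S_i$, so $\Psi(x,v)\le G_{S_i}(x)$. This proves \eqref{eq:pointwise}.

\emph{Step 2: the size of $S$.}
Let
\[
F(s)=\delta^p\min\big\{(s^{1+\alpha}/\Gamma)^{\frac p{p-1}},\ (s/\eps)^{\frac{\alpha p}{p-2}}\big\},
\]
where the first entry is omitted if $\Gamma=0$. This function is nondecreasing and doubling, with a constant depending only on $p$ and $\alpha$. It satisfies $F(\eps)\le\delta^p$ and
\[
S^p\le C\big(\|V_0\|^p+F(h)\big).
\]
On $\Sigma\cap\{\|g\|_*\ge c_Dh^{1+\alpha}\}$ we have $F(h)\le C\|V_0\|^p$. For $\Gamma>0$ this follows from the first entry of $F$. For $\Gamma=0$ it holds because $g$, and hence $h$, vanishes on that set. Lemma \ref{lem:LK} now gives
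\begin{equation}\label{eq:Sp}
\int S^p\,d\mu_0\le C\delta^p .
\end{equation}

\emph{Step 3: summation.}
Evaluate \eqref{eq:pointwise} at $(X,V)$. Since $\E r^p\le2\delta^p$ and $\omega(r)\le r^\gamma$, the first two terms have expectation at most $C(\eps^\alpha\delta^2+\delta^\gamma)$. By Lemma \ref{lem:local}, \eqref{eq:Si} and \eqref{eq:overlap}, the expectation of the last term is at most
\[
C\sum_i\big(S_i^\gamma+\eps^\alpha S_i^2\big)\mu_0(2B_i)\le C\int\big(S^\gamma+\eps^\alpha S^2\big)\,d\mu_0 .
\]
As $2\le\gamma\le p$, Jensen's inequality and \eqref{eq:Sp} yield \eqref{eq:goal}. \qed

\section{The role of the data distribution}\label{sec:data}

\subsection{Densities, noisy data and samples}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
i. A regular measure gives mass comparable to $r^d$ to every ball of radius $r\le1$ centered in its support. So Assumption \ref{A:data} holds with $\eps=0$.

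ii. First let $\sigma=1$. We claim that the uniform distribution on a unit ball $A$ satisfies \eqref{eq:data} with $K=4^d$, for all $x\in\R^d$ and $0<r\le R\le1$. This is clear if $r\ge R/2$ or if $B(x,r)$ misses $A$. Otherwise pick $y\in A\cap B(x,r)$. The set $y+\frac R4(A-y)$ lies in $A\cap B(x,R)$ and has mass $(R/4)^d$, while $B(x,r)$ has mass at most $r^d$. This proves the claim. Inequality \eqref{eq:data} is linear in the measure, so it passes to the mixture $\mu_0$.

For general $\sigma$, apply this case to the law of $X/\sigma$, the loss $j(\sigma\,\cdot,\theta)$ and the radius $\delta/\sigma$. This change leaves $J_\delta$ and $J^{(2)}_\delta$ unchanged, and the new loss satisfies Assumption \ref{A:loss} with constant $L\sigma^2$.

iii. Let $\eps=\min\{1,C_1(N^{-1}\log N)^{1/d}\}$. We may assume $\eps<1$. Given the sample point $X_i$, the number of other sample points in $B(X_i,r)$ is binomial with mean comparable to $Nr^d$. Take $C_1$ large, and apply Chernoff's inequality with a union bound over $i$ and over the dyadic radii in $[\eps/2,1]$. With probability at least $1-1/N$, all these counts are within a factor $2$ of their means. Then $\mu_0(B(X_i,r))$ is comparable to $r^d$ for all $i$ and all $r\in[\eps,1]$, which gives Assumption \ref{A:data}.
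\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:param}]
Normalize $L=1$. We use the notation of Lemma \ref{lem:local} with $S=\delta$, so that $u=\delta\|g\|_*$, but we now take $\tau=d\delta$. For $p=\infty$, both \eqref{eq:max} and \eqref{eq:breg} hold at every $x\in\R^d$. Combining \eqref{eq:breg} with \eqref{eq:convex} and \eqref{eq:lin} gives
\[
0\le G_\delta(x)\le Z_\theta(x):=\sum_k\Delta_{\tau e_k}u(x)+4d^3\delta^3 .
\]
The function $u$ is $\delta$-Lipschitz. Hence $Z_\theta\le M:=6d^3\delta^2$, and
\[
\int\Delta_wu\,d\nu=\int\big(u(x+w)-u(x)\big)\big(\rho(x)-\rho(x+w)\big)\,dx\le\delta\Lambda\|w\|^2 .
\]
It follows that $\int Z_\theta\,d\nu\le(\Lambda+4)d^3\delta^3$.

Since $e^s\le1+2s$ on $[0,1]$, we have $\int e^{Z_\theta/M}d\nu\le\exp(2M^{-1}\int Z_\theta\,d\nu)$. By Markov's inequality and a union bound, with probability at least $1-\eta$ every $\theta'\in\Theta'$ satisfies
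\[
\int Z_{\theta'}\,d\mu_0\le2(\Lambda+4)d^3\delta^3+\frac MN\log\frac{|\Theta'|}\eta .
\]
Replacing $\theta$ by its approximant $\theta'$ changes $Z_\theta$ by at most $4d\delta^3$ on the support of $\nu$. The proposition now follows from \eqref{eq:reduce} and \eqref{eq:onestep}.
\end{proof}

\subsection{Distributions that do not charge hypersurfaces}

We use Whitney's extension theorem \cite{W} in the following form. Let $A\subset\R^d$ be compact and let $(P_x)_{x\in A}$ be polynomials of degree at most $k$. Suppose that for $0\le l\le k$,
\[
D^l(P_x-P_y)(y)=o(\|x-y\|^{k-l})
\]
uniformly for $x,y\in A$ as $\|x-y\|\to0$. Then some function in $C^k(\R^d)$ has Taylor polynomial $P_x$ at each $x\in A$.

\begin{lemma}\label{lem:face}
Let $g$ and $H$ be the gradient and Hessian of a $C^2$ function, and let $\mathcal F(x)$ be the set of maximizers of $g(x)\cdot v$ over $\|v\|\le1$. Suppose that $\mu_0$ gives no mass to $C^1$ hypersurfaces. Then for $\mu_0$-a.e.\ $x$, we have $H(x)v=H(x)v'$ for all $v,v'\in\mathcal F(x)$. In particular $H=0$ $\mu_0$-a.e.\ on $\{g=0\}$.
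\end{lemma}

\begin{proof}
The triples $(x,v,v')$ that violate the conclusion form a $\sigma$-compact set. Suppose that its projection has positive measure. By measurable selection and Lusin's theorem, there are a compact set $A$ with $\mu_0(A)>0$ and continuous selections $v,v'$ of $\mathcal F$ on $A$ such that $\zeta:=H(v-v')$ vanishes nowhere on $A$.

For $x,y\in A$, maximality gives $g(y)\cdot(v(y)-v'(x))\ge0\ge g(x)\cdot(v(y)-v'(x))$. Therefore
\[
0\le(g(y)-g(x))\cdot(v(y)-v'(x))=\zeta(x)\cdot(y-x)+o(\|y-x\|)
\]
uniformly on $A$. Exchanging $v$ and $v'$ shows that $\zeta(x)\cdot(y-x)=o(\|y-x\|)$. Whitney's theorem with $P_x(y)=\zeta(x)\cdot(y-x)$ gives $\psi\in C^1$ with $\psi=0$ and $\nabla\psi=\zeta\neq0$ on $A$. So $A$ lies in a $C^1$ hypersurface, a contradiction.

The last assertion holds because $\mathcal F(x)$ is the whole unit ball when $g(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qual}]
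Take $\delta_n\to0$ and $\theta_n\in\Theta$. It suffices to show that the error is $o(\delta_n^2)$ along a subsequence. Write $j_n,g_n,H_n,\Gamma_n$ for the objects attached to $\theta_n$, and put $U_n=U_{\theta_n}(X)$. By the Arzel\`a--Ascoli theorem, we may assume that $g_n\to g$ and $H_n\to H$ locally uniformly, where $g$ and $H$ are the gradient and Hessian of a $C^2$ function. Then $\Gamma_n\to\Gamma:=(\E\|g(X)\|_*^q)^{1/q}$.

Uniformly over $\|W\|_{L^p}\le1$ we have
\begin{equation}\label{eq:softtaylor}
\E\,j_n(X+\delta_nW)=\E\Big[j_n+\delta_n\,g_n\cdot W+\frac{\delta_n^2}2\,W\cdot H_nW\Big]+o(\delta_n^2),
\end{equation}
where the functions on the right are evaluated at $X$. To see this, use equicontinuity on the event $\|W\|\le\delta_n^{-1/2}$. On its complement, use the bound on the Hessians and $p>2$.

Choose $W_n$ with $\|W_n\|_{L^p}\le1$ and $\E\,j_n(X+\delta_nW_n)\ge J_{\delta_n}(\theta_n)-\delta_n^3$. By \eqref{eq:softtaylor},
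\begin{equation}\label{eq:softgap}
\begin{split}
0&\le\frac{J_{\delta_n}(\theta_n)-\E\,j_n(X+\delta_nU_n)}{\delta_n^2}\\
&=\frac{\E[g_n\cdot W_n]-\Gamma_n}{\delta_n}+\frac12\,\E\big[(W_n+U_n)\cdot H_n(W_n-U_n)\big]+o(1).
\end{split}
\end{equation}
The first term on the last line is nonpositive and the second is bounded. Hence $\E[g_n\cdot W_n]\to\Gamma$.

Pass to a subsequence along which $(X,W_n,U_n)$ converges in law to some $(X,W,U)$. Since $p>2$, expressions of at most quadratic growth are uniformly integrable. Thus $\|W\|_{L^p},\|U\|_{L^p}\le1$ and $\E[g\cdot W]=\E[g\cdot U]=\Gamma$.

On the event $g(X)\ne0$, the equality case of H\"older's inequality shows that both $W$ and $U$ belong almost surely to $(\|g(X)\|_*/\Gamma)^{q-1}\mathcal F(X)$. Lemma \ref{lem:face} then gives $H(X)(W-U)=0$. On the event $g(X)=0$, the same lemma gives $H(X)=0$ almost surely. So the second term on the last line of \eqref{eq:softgap} tends to zero, and therefore so does the whole expression. Taking $W=U_n$ in \eqref{eq:softtaylor} proves the first assertion.

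For the converse, let $A$ be a compact subset of a $C^1$ hypersurface with $\mu_0(A)>0$, small enough to carry a continuous nonvanishing normal field $\zeta$. Then $\zeta(x)\cdot(y-x)=o(\|y-x\|)$ uniformly on $A$. So Whitney's theorem applies with $k=2$ and $P_x(y)=\frac12(\zeta(x)\cdot(y-x))^2$. Multiply the extension by a cutoff equal to one near $A$, and call the result $j$.

For $x\in A$ we have $j(x)=0$ and $U(x)=0$, while $\max_{B(x,\delta)}j=\frac12\delta^2\|\zeta(x)\|_*^2+o(\delta^2)$ uniformly. For $p=\infty$ it follows that $J_\delta-\E\,j(X+\delta U(X))\ge c\delta^2$ for some $c>0$ and all small $\delta$. By \eqref{eq:softtaylor}, $\E\,j(X+\delta U(X))=J_\delta^{(2)}+o(\delta^2)$, so the expansion fails.
\end{proof}

\section{Limits of regularization}\label{sec:lower}

As a function of the radius, the objective in \eqref{eq:reg} stays in a fixed space of finite dimension. The next lemma turns this into a lower bound.

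\begin{lemma}\label{lem:rank}
Let $M\ge2$, $A,\kappa>0$ and $\delta\in(0,1]$. Suppose that for each $s\in(0,\delta]$ there are a parameter $\theta_s$ and an affine function $l_s$ such that $E_s(t):=J_t(\theta_s)-l_s(t)$ satisfies
\[
\sup_{0<t\le\delta}|E_s(t)|\le MA\delta^\kappa,\qquad|E_s(s)|\ge As^\kappa/M .
\]
Suppose also that either $E_s(t)=0$ for all pairs with $t\ge Ms$, or $E_s(t)=0$ for all pairs with $t\le s/M$. Then the left-hand side of \eqref{eq:lower} is at least $c(n,M,\kappa)A\delta^\kappa$.
\end{lemma}

\begin{proof}
Let $t_i=M^{-i}\delta$ for $0\le i\le n+2$. The matrix $\mathbf E=(E_{t_i}(t_{i'}))_{i,i'}$ is triangular. After division by $A\delta^\kappa$, its entries have modulus at most $M$ and its diagonal entries have modulus at least $M^{-1-\kappa(n+2)}$. Its smallest singular value is therefore at least $c'(n,M,\kappa)A\delta^\kappa$.

The matrix $\mathbf E'$ with entries
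\[
J(\mu_0,\theta_{t_i})-l_{t_i}(t_{i'})+\sum_{k=1}^n\lambda_k(t_{i'})\mathcal R_k(\theta_{t_i})
\]
has size $n+3$ and rank at most $n+2$. So some entry of $\mathbf E-\mathbf E'$ has modulus at least $c'A\delta^\kappa/(n+3)$. The modulus of every such entry is bounded by the left-hand side of \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $e,e'$ with $\|e\|_*=\|e'\|=e\cdot e'=1$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,1/4)$ and supported in the interior of $B(0,1/2)$, with derivatives up to order three bounded in terms of $d$. We build three families of losses $j_s$ and let $\Theta$ index their union.

\emph{The term $\delta^{2+\alpha}$.}
For $s\in(0,1]$ put $a=2s$ and
\[
j_s(x)=\pm a^{2+\alpha}\cos(e\cdot x/a),
\]
with the sign chosen so that $\E\,j_s(X)\le0$. Assumption \ref{A:loss} holds with $L=2$. Take $l_s\equiv a^{2+\alpha}$, so that $|E_s|\le2a^{2+\alpha}$.

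Every point can be moved along $e'$ to a maximum of $j_s$ within distance $\pi a$. Hence $E_s(t)=0$ for $t\ge2\pi s$. Since $j_s$ is $a^{1+\alpha}$-Lipschitz, $J_s(\theta_s)\le a^{2+\alpha}/2$, and so $|E_s(s)|\ge a^{2+\alpha}/2$. Lemma \ref{lem:rank} applies with $A=1$ and $\kappa=2+\alpha$.

\emph{The term $\delta^p$, for $p<\infty$.}
Pick $z$ at distance $2$ from $\Sigma$, and let $D=2+\operatorname{diam}\Sigma$. For $s\in(0,1]$ put $a=s^{p-1}/(4D^p)\le1$ and
\[
j_s(x)=a\,e\cdot x+\chi(x-z),\qquad l_s(t)=\E\,j_s(X)+at .
\]
Assumption \ref{A:loss} holds with $L=L(d)$. Translating the data by $te'$ shows that $E_s(t)\ge0$. For $x\in\Sigma$ and $r=\|v\|$,
\begin{equation}\label{eq:far}
j_s(x+v)-j_s(x)\le ar+\mathbf 1_{\{r\ge1\}},
\end{equation}
which gives $E_s(t)\le t^p$. Moving a fraction $(s/D)^p$ of the mass to $z$ is feasible at radius $s$. Therefore
\[
E_s(s)\ge(s/D)^p-2as=\tfrac12(s/D)^p .
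\]

Now suppose that $(s/t)^{p-1}\ge8pD^p$, that is, $at^{1-p}\ge2p$. Then the right-hand side of \eqref{eq:far} is at most $at^{1-p}r^p/p+at/q$. For $r<1$ this is Young's inequality, and for $r\ge1$ it follows from $ar+1\le2r^p$. Taking expectations gives $J_t(\theta_s)\le l_s(t)$, so $E_s(t)=0$. Lemma \ref{lem:rank} applies with $A=1$ and $\kappa=p$. The first two families prove \eqref{eq:lower}.

\emph{The term $\eps^\alpha\delta^2$.}
Let $x_1,x_2,\dots$ be the finitely many points of $\Sigma$ at distance at least $\eps$ from the rest of $\Sigma$. For $s\in(0,\eps/16]$ put $a=4s$ and
\[
j_s(x)=-\eps^\alpha\sum_i\chi\Big(\frac{x-x_i}\eps\Big)\big(e\cdot(x-x_i)-a\big)^2,\qquad l_s\equiv0 .
\]
The summands have disjoint supports. The second derivatives of $j_s$ are $O(\eps^\alpha)$ and its third derivatives are $O(\eps^{\alpha-1})$. Hence Assumption \ref{A:loss} holds with $L=L(d)$.

We have $j_s\le0$ everywhere and $j_s(x_i)=-\eps^\alpha a^2$, while $j_s=0$ on the rest of $\Sigma$. Thus $|E_s|\le16\eps^\alpha s^2$. Moving each $x_i$ to $x_i+ae'$ shows that $E_s(t)=0$ for $t\ge4s$.

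If $\|V\|_{L^p}\le s$, then $\|V\|>2s$ has probability at most $1/4$. So with probability at least $1/4$, the point $X$ is one of the $x_i$ and $\|V\|\le a/2$. On this event $j_s(X+V)\le-\eps^\alpha a^2/4$. It follows that $E_s(s)\le-\eps^\alpha s^2$.

For $\delta\le\eps/16$, Lemma \ref{lem:rank} applies with $A=\eps^\alpha$ and $\kappa=2$. For $\delta>\eps/16$ we have $\eps^\alpha\delta^2\le16\delta^{2+\alpha}$, and the first family already gives the bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

A gradient penalty and one curvature penalty approximate the Wasserstein robust risk to order $\delta^{\min\{p,2+\alpha\}}+\eps^\alpha\delta^2$, uniformly over the parameters and whatever the size of the gradient. Three effects limit the accuracy of any regularized risk: the smoothness of the loss, the transport of a small mass over a long distance, and the discreteness of the data. They contribute $\delta^{2+\alpha}$, $\delta^p$ and $\eps^\alpha\delta^2$ respectively.

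Three questions remain open. The first is the optimal dependence on the dimension in Theorem \ref{thm:main}. The second is whether Proposition \ref{prop:param} has an analogue for finite $p$. The third is which data distributions admit a uniform second order expansion when $2<p<\infty$, where Theorem \ref{thm:qual} gives only a sufficient condition.

\end{document}
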